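\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\T}{{\sf T}}
\newcommand{\one}{\mathds{1}_N}
\newcommand{\eps}{\varepsilon}

\title{Supervisor-Free Distributed Atomic Timing\\ near the Least Allan Variance of Every Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how small the Allan variance of each steered clock can be made in a network of miniature atomic clocks that has no external reference.
The network is fixed and connected, the clocks and links have independent Gaussian noise of known variances, and messages travel one hop per sample.
The hierarchical architecture of Chen et al.\ uses a supervisor to make the clocks follow ensemble means that are optimal, among constant weights, at two averaging times.
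We optimize the clock readings themselves over all distributed strategies, including nonlinear ones.
We identify the least Allan variance of each clock and show that it equals a normalized sum of effective resistances up to absolute constants.
A supervisor that broadcasts every $\ell$ samples can lower it by at most the fraction $\bar d/\ell$, where $\bar d$ is the network diameter.
For every $\eps\in(0,1]$, we then construct one linear strategy without a supervisor that synchronizes the clocks and brings each of them within $1+\eps$ of its limit at any finite set of sufficiently separated averaging times.
The same strategy is asymptotically optimal in the long term, and it is within a factor $K_\eps$ of the limit at every averaging time.
The factor $K_\eps$ is large, but it does not depend on the network or the noise.
When the only design time is the sampling period, the best such factor has order $\eps^{-3}$.
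Finally, on even rings of $N$ identical clocks dominated by white frequency noise, we show that the hierarchical architecture exceeds the limit by a factor of order at least $\sqrt N/\log N$ for all of its stabilizing gains.
\end{abstract}

\section{Introduction}
\subsection{Background}
A network of miniature atomic clocks (MACs) can continue to provide time when Global Navigation Satellite System (GNSS) signals are lost.
During such a failure, the only data are noisy time differences between adjacent MACs, and each user is served by one physical clock.
The quality of that clock is measured by its Allan variance (AVAR) \cite{allan}, which is a function of the averaging time.
Since applications differ in the averaging times that matter to them, we consider the following \textbf{Requirements}.
\begin{enumerate}[label=\Roman*.]
\item \textbf{Synchronization}: All MACs should follow a common generated time scale (GTS) with stationary errors.
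\item \textbf{Stability of Every Clock}: The AVAR of each MAC should be nearly the least possible at the prescribed averaging times, and comparable to the least possible at all others.
\end{enumerate}

The starting point of this paper is the architecture of Chen, Kawaguchi, Yano, Hanado, and Ishizaki \cite{chen}.
Its lower level is a consensus law that synchronizes the MACs to a weighted mean of the free-running clocks, with weights chosen for the sampling period $\tau$ \cite[Theorem~1 and Corollary~1]{chen}.
Its upper level is a supervisor that broadcasts a correction with a period $T\gg\tau$.
The correction makes the MACs follow the weighted mean chosen for $T$ \cite[Theorem~3]{chen}.

These results settle Requirement I, but they leave Requirement II open.
They compare only constant weights, and only at two averaging times.
They also evaluate the mean that the clocks follow, whereas the AVAR of a clock contains its tracking error as well.
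This difference matters.
For $N$ identical MACs, the mean has $1/N$ times the free-running AVAR, while no strategy can reduce the AVAR of a physical MAC at $\tau$ by more than one half (Section~\ref{sec:least}).

\subsection{Proposed System Architecture}
We keep the clock and measurement model of \cite{chen} and remove the upper level.
Each MAC steers itself with a finite-memory filter of the measurements relayed by its neighbors.
Roughly speaking, clock noise that is $t$ samples old is averaged over the MACs within $t$ hops, and the weights are the currents of a resistor network that depends on $t$.
A further correction is added for each design averaging time.
For a fixed connected network with known noise variances, the results are as follows.
\begin{itemize}
\item We identify the least AVAR of each MAC over all distributed strategies. A periodic supervisor can improve on it only by the ratio of the network diameter to the broadcast period in samples (Theorem~\ref{th:limit}). We evaluate the limit by effective resistances up to absolute constants (Theorem~\ref{th:res}).
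\item One distributed strategy achieves synchronization, is within $1+\eps$ of the limit at any finite set of sufficiently separated design times, is asymptotically optimal in the long term, and is within a network-independent factor at every averaging time (Theorem~\ref{th:main}). This is our main result. For sufficiently large $T/\tau$, it solves both minimization problems posed in \cite{chen} to a prescribed relative accuracy (Corollary~\ref{cor:two}).
\item Being within $1+\eps$ of the limit at $\tau$ costs, in the worst case, a factor of exact order $\eps^{-3}$ at another averaging time (Theorem~\ref{th:price}). Thus, exact optimality at all averaging times is impossible in general.
\item The architecture of \cite{chen} has no network-independent guarantee, even for identical MACs on a ring (Proposition~\ref{pr:ring}).
\end{itemize}
These gains have a cost.
Each MAC transmits on the order of $N$ numbers per sample, and the filters are designed offline from the graph and the variances.
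The constants in our general upper bounds are large and have not been optimized.
Anchoring to GNSS \cite[Theorem~2]{chen} is not treated.

\subsection{Review of Related Studies}
\subsubsection{Clock Synchronization over Networks}
For constant clock offsets, the best estimation error from relative measurements is an effective resistance \cite{karp,barooah}.
In our problem, the offsets are stochastic processes and distant data arrive late.
As a result, one resistor network appears for each age of the noise, with shunts that represent the clocks.

The poor coherence of local feedback on large low-dimensional lattices is analyzed in \cite{bamieh}, and the gap between diffusive averaging and averaging over graph balls motivates the accelerated gossip of \cite{berthier}.
Our ring example is an AVAR counterpart of these effects.
Our reduction of control to estimation follows the argument of Ho and Chu \cite{ho} for partially nested information.

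\subsubsection{Ensemble Time Scale Generation}
Centralized algorithms that aim at stability over several averaging times include Kalman plus weights \cite{greenhall} and the wavelet method of Percival and Senior \cite{percival}.
The latter assigns different clock weights to different dyadic scales, and we use the same idea under communication constraints.
Explicit ensemble mean synchronization \cite{ishizaki} is the centralized counterpart of \cite{chen}.
It has recently been extended to mixed ensembles and the Hadamard variance \cite{dey}.
In both works, the optimization is over the constant weights of a free-running mean.

Bounding the AVAR of a steered oscillator by an estimation error, separately for each averaging time, is the idea behind the quantum Allan variance \cite{chabuda}.
To our knowledge, earlier work neither determines this limit for the clocks of a network nor gives one strategy that is uniformly comparable to it.

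Section~\ref{sec:prob} formulates the problem, and Section~\ref{sec:limits} derives the performance limits.
Section~\ref{sec:control} constructs the strategy and compares it with that of \cite{chen}.
Section~\ref{sec:conc} gives concluding remarks.

\section{Problem Statement}\label{sec:prob}
\subsection{Notations}
We write $\one$ for the all-ones vector, $e_i$ for the $i$th unit vector, $|\cdot|$ for the Euclidean norm, and $t_+:=\max\{t,0\}$.
The set of zero-mean stationary Gaussian processes is $\mathds G$.
The relation $a\lesssim b$ means that $a$ is at most an \emph{absolute} constant times $b$.

The unit delay is $(za)[t]:=a[t-1]$, and
\[
\nabla_m:=1-z^m,\qquad \nabla:=\nabla_1,\qquad \beta_m(z):=1+z+\cdots+z^{m-1},
\]
so that $\nabla_m=\beta_m\nabla$.
The tent sequence $\Lambda_m:=\nabla_m^2t_+$ equals $t$ on $[0,m]$, equals $2m-t$ on $[m,2m]$, and is zero elsewhere.
For a polynomial $f$, we write $\|f\|_2$ for the Euclidean norm of its coefficients.

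\subsection{System Modeling}
We use the model of \cite{chen}.
The MACs are the nodes of a connected undirected graph on $\mathcal N:=\{1,\dots,N\}$, with hop distance $d_{ij}$ and diameter $\bar d$.
At the sampling instant $k\tau$, $k\ge0$, the free-running reading deviation of MAC $i$ is
\begin{equation}\label{eq:free}
p_i[k]=x_{i1}[0]+k\tau x_{i2}[0]+\int_0^{k\tau}v_{i1}(s)\,{\rm d}s+\int_0^{k\tau}(k\tau-s)v_{i2}(s)\,{\rm d}s .
\end{equation}
The initial values are arbitrary constants.
The white Gaussian noises $v_{i1}$ and $v_{i2}$ have intensities $\sigma_{i1}^2>0$ and $\sigma_{i2}^2>0$.
With the steering input $u_i$, the phase and frequency state $x_i$ and the reading deviation $h_i$ obey
\begin{equation}\label{eq:model}
x_i[k+1]=Ax_i[k]+Bu_i[k]+v_i[k],\quad h_i[k]=x_{i1}[k],\qquad
A=\begin{bmatrix}1&\tau\\0&1\end{bmatrix},\quad B=\begin{bmatrix}\tau\\1\end{bmatrix}.
\end{equation}
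Here, $v_i[k]=[v_i^{\rm p}[k],v_i^{\rm f}[k]]^\T$ is the noise accumulated over one sample.
Equivalently,
\begin{equation}\label{eq:corr}
h_i=p_i+c_i,\qquad \nabla^2c_i[k+1]=\tau u_i[k],\qquad c_i[k]=0\quad(k\le0).
\end{equation}
For each neighbor $l$, MAC $j$ measures
\[
y_{jl}[k]=h_l[k]-h_j[k]+w_{jl}[k],
\]
where $w_{jl}$ is white Gaussian noise with variance $R>0$.
All noises are independent.
We collect the measurements of MAC $j$ in $y_j$.
In stacked form, $y=Vh+w$, where the row of $V$ for the ordered pair $(j,l)$ is $(e_l-e_j)^\T$.

For a vector $q$ with $q^\T\one=1$, the free-running mean $\Phi(q)$ is
\[
r[k+1]=Ar[k]+\sum\nolimits_jq_jv_j[k],\qquad r[0]=\sum\nolimits_jq_jx_j[0].
\]
Let $\Sigma_1:={\sf diag}(\sigma_{i1}^2)$ and $\Sigma_2:={\sf diag}(\sigma_{i2}^2)$.
The best short- and long-term weights in \cite{chen} are
\[
q_0:=b_1\Sigma_1^{-1}\one,\qquad q_\infty:=b_2\Sigma_2^{-1}\one,\qquad b_a:=(\one^\T\Sigma_a^{-1}\one)^{-1}\quad(a=1,2).
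\]

\subsection{The Allan Variance}
A general strategy need not produce stationary increments.
We therefore define the AVAR of MAC $i$ through the expectation of the usual statistical estimator, as
\begin{equation}\label{eq:avar}
\sigma_{{\sf A},i}^2(m\tau):=\limsup_{n\to\infty}\frac1{n}\sum_{k=2m}^{2m+n-1}\frac{\mathbb E\bigl[(\nabla_m^2h_i[k])^2\bigr]}{2(m\tau)^2},\qquad m\ge1 .
\end{equation}
For a free-running MAC, this equals $\sigma_{i1}^2/(m\tau)+m\tau\sigma_{i2}^2/3$.

\subsection{Problem Statement}
We consider two classes of strategies.
Both allow nonlinear and time-varying laws, unlimited memory, and unlimited message size.

\textbf{Distributed Strategies}: The input $u_i[k]$ is a measurable function of the measurements $y_j[s]$ with $j\in\mathcal N$ and $0\le s\le k_{ij}(k)$, where $k_{ij}(k):=k-d_{ij}$.

\textbf{Supervised Strategies with Period $T=\ell\tau$}: The same holds with $k_{ij}(k):=\max\{k-d_{ij},\ell\lfloor k/\ell\rfloor\}$.
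In other words, all data are also delivered to all MACs, without delay, once every $\ell$ samples.

The lower level of \cite{chen} is a distributed strategy, and its combination with the floating control is a supervised strategy.
Our problem is to find the infimum of \eqref{eq:avar} for each $i$ and $m$, and to approach these infima with a single distributed strategy for which $\{x_i[k]-r[k]\}\in\mathds G$ at steady state.

\section{Limits of Distributed and Supervised Atomic Timing}\label{sec:limits}
\subsection{Kernel Representation}
In this section, we separate the design into one estimation problem for each MAC.
Define the control-free measurements by
\[
\tilde y_{jl}:=y_{jl}-c_l+c_j,\qquad\text{that is,}\qquad \tilde y=Vp+w .
\]

\begin{lemma}\label{lm:info}
In either class, $c_i[0],\dots,c_i[k+1]$ are functions of $\tilde y_j[s]$ with $j\in\mathcal N$ and $s\le k_{ij}(k)$.
Conversely, any choice of $c_i[k+1]$ as a function of $\tilde y_j[s]$, $s\le k-d_{ij}$, for all $i$ and $k\ge0$, is realized by a distributed strategy.
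\end{lemma}

\begin{proof}
We use induction on $k$.
A measurement $y_{jl}[s]$ available to MAC $i$ at time $k$ equals $\tilde y_{jl}[s]+c_l[s]-c_j[s]$.
By the induction hypothesis, the two corrections depend on $\tilde y_n$ only up to the times $k_{ln}(s-1)$ and $k_{jn}(s-1)$.
If $s\le k-d_{ij}$, these times are at most $k_{in}(k)$, because $d_{in}\le d_{ij}+1+\min\{d_{jn},d_{ln}\}$.
In the remaining supervised case, they are at most $s\le\ell\lfloor k/\ell\rfloor\le k_{in}(k)$.
With \eqref{eq:corr}, this proves the first claim.

For the converse, MAC $l$ knows $c_l[s]$ at time $s-1$ and sends it to its neighbors.
Hence, MAC $j$ can form $\tilde y_j[s]$ at time $s$ and relay it.
MAC $i$ then applies $u_i[k]=\tau^{-1}\nabla^2c_i[k+1]$.
\end{proof}

Since $\tilde y$ does not depend on the inputs, the MACs can be designed separately.
We fix $i$ from now on, and we omit this subscript from $J_i$, $\rho_i$, and $P_i$ in the proofs.

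For a pair $\xi=(\theta,F)$, where $\theta\in\mathbb R$ and $F$ has one entry $F_{jl}$ for each measurement, put $g:=\theta e_i+V^\T F$.
Note that $\one^\T g=\theta$.
Define three seminorms by
\[
|\xi|_0^2:=\tau^3g^\T\Sigma_2g,\qquad |\xi|_1^2:=\tau g^\T\Sigma_1g,\qquad |\xi|_2^2:=R|F|^2 .
\]
A \emph{kernel} is a sequence $X[t]=(\theta[t],F[t])$, $t\in\mathbb Z$, that vanishes for all sufficiently negative $t$.
We call $\theta$ its \emph{profile}.
A kernel is \emph{admissible} if
\[
\theta[t]=0\quad(t\le0),\qquad F_{jl}[t]=0\quad(t<d_{ij}+2),
\]
and it is \emph{finite} if $g$ and $\nabla^2F$ have finite support.
Both properties are preserved by linear combinations and by $z$.

If $X$ vanishes for $t\le0$, its output is
\begin{equation}\label{eq:out}
s_X[k]:=\sum_{t=1}^{k+1}\Bigl(\nabla^2\theta[t]\,p_i[k+1-t]+\nabla^2F[t]^\T\tilde y[k+1-t]\Bigr).
\end{equation}
The summand equals $\nabla^2g[t]^\T p[k+1-t]+\nabla^2F[t]^\T w[k+1-t]$.
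Substitute \eqref{eq:free} and sum by parts.
The mean of $s_X[k]$ is $\sum_j(\nabla g_j[k+1]x_{j1}[0]+\tau g_j[k]x_{j2}[0])$.
For $1\le t\le k$ and $0<a<1$, the noises $v_{j1}$ and $v_{j2}$ at the time $(k-t+a)\tau$ have the coefficients $\nabla g_j[t]$ and $\tau(g_j[t]-a\nabla g_j[t])$, respectively.
Therefore,
\begin{align}
{\rm Var}\,s_X[k]&=\sum_{t=1}^kE_t(X)+|\nabla^2X[k+1]|_2^2,\label{eq:var}\\
E_t(X)&:=\int_0^1\bigl|X[t]-a\nabla X[t]\bigr|_0^2\,{\rm d}a+|\nabla X[t]|_1^2+|\nabla^2X[t]|_2^2.\nonumber
\end{align}
For a finite kernel, define $\|X\|^2:=\sum_{t\in\mathbb Z}E_t(X)$.
If such a kernel vanishes for $t\le0$, then for all large $k$ its output is a fixed finite moving average of the noise, with mean zero and variance $\|X\|^2$.

The integral in $E_t$ lies between $1/6$ and $1/2$ times $|X[t-1]|_0^2+|X[t]|_0^2$.
Consequently,
\begin{equation}\label{eq:equiv}
\sum_t\Bigl(\tfrac13|X[t]|_0^2+|\nabla X[t]|_1^2+|\nabla^2X[t]|_2^2\Bigr)\le\|X\|^2\le\sum_t\sum_{a=0}^2|\nabla^aX[t]|_a^2 .
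\end{equation}
Let $\mathcal H$ be the Hilbert space obtained by completing the finite kernels in this norm.
The delay $z$ is unitary on $\mathcal H$.

By Lemma~\ref{lm:info}, an admissible kernel $Z$ with profile $t_+$ defines a distributed strategy with $h_i=s_Z$.
If $\nabla^2Z$ is finite, then $c_i$ is a finite-memory linear filter of $\tilde y$, and
\begin{equation}\label{eq:avarZ}
\sigma_{{\sf A},i}^2(m\tau)=\frac{\|\nabla_m^2Z\|^2}{2(m\tau)^2}.
\end{equation}
The raw data need not be relayed.
MAC $j$ can compute its contribution to $c_i[k+1]$ at time $k-d_{ij}$, and the contributions can be added along shortest paths to $i$.
Each MAC then sends $N-1$ partial sums per sample, in addition to its own correction.

\subsection{Least Allan Variance of a Steered Clock}\label{sec:least}
Define
\begin{equation}\label{eq:J}
J_i(m):=\inf\bigl\{\|Y\|^2: Y\text{ is finite and admissible with profile }\Lambda_m\bigr\},\qquad
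\sigma_{*,i}^2(m\tau):=\frac{J_i(m)}{2(m\tau)^2}.
\end{equation}
The following theorem shows that $\sigma_{*,i}^2$ is a lower bound for all distributed strategies.
Theorem~\ref{th:main}, applied with one design time, will show that it is their exact infimum.

\begin{theorem}\label{th:limit}
For all $i\in\mathcal N$ and $m\ge1$, every distributed strategy satisfies
$\sigma_{{\sf A},i}^2(m\tau)\ge\sigma_{*,i}^2(m\tau)$.
Every supervised strategy with period $\ell\tau$, $\ell>\bar d$, satisfies
\[
\sigma_{{\sf A},i}^2(m\tau)\ge\bigl(1-\bar d/\ell\bigr)\,\sigma_{*,i}^2(m\tau).
\]
\end{theorem}

\begin{proof}
For $k\ge2m$, let $J^{(k)}$ be the conditional variance of $\nabla_m^2p_i[k]$ given all $\tilde y_j[s]$ with $s\le k-1-d_{ij}$.
By Lemma~\ref{lm:info}, every distributed strategy satisfies
\begin{equation}\label{eq:cond}
\mathbb E\bigl[(\nabla_m^2h_i[k])^2\bigr]\ge J^{(k)}.
\end{equation}
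A supervised strategy also satisfies \eqref{eq:cond} whenever $(k-1)\bmod\ell\ge\bar d$, because then $k_{ij}(k-1)=k-1-d_{ij}$ for all $j$.
These instants have density $1-\bar d/\ell$.
It remains to prove that $\liminf_kJ^{(k)}\ge J(m)$.
The $O(\cdot)$ terms below may depend on $m$ and the model, but not on $k$.

All variables are jointly Gaussian, so the best predictor is affine.
Thus, $J^{(k)}={\rm Var}\,s_Y[k]$ for some admissible $Y=(\Lambda_m,F)$.
Moreover, $J^{(k)}\le\|(\Lambda_m,0)\|^2$.
By \eqref{eq:var}, some $n\in[k/2,k]$ satisfies $E_n(Y)=O(1/k)$.
Since $\Sigma_2\succ0$, we have $|g[n-1]|^2+|g[n]|^2=O(1/k)$.

Take $k$ so large that $n>\max\{2m,\bar d\}$, and write $F=F^\circ+F^\perp$ with $F^\circ\in\ker V^\T$ and $F^\perp\in(\ker V^\T)^\perp$.
At $t=n-1$ and $t=n$, we have $g[t]=V^\T F^\perp[t]$, and hence $|F^\perp[t]|^2=O(1/k)$.
Now keep $F[t]$ for $t\le n$, and replace it by $F^\circ[n]+(t-n)\nabla F^\circ[n]$ for $t>n$.
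The new kernel is finite and admissible.
Its terms $E_t$ are unchanged for $t\le n$, are $O(1/k)$ for $t=n+1,n+2$, and vanish afterwards.
Therefore, $J(m)\le J^{(k)}+O(1/k)$.
\end{proof}

\textbf{Remark }
The example in \cite{chen} has $N=10$ and $\ell=2000$.
In that setting, no supervisor can lower the least AVAR of any MAC, at any averaging time, by more than $0.45\%$.

We record two elementary bounds.
The Cauchy--Schwarz inequality gives $g^\T\Sigma_ag\ge b_a(\one^\T g)^2$, and the kernel $(\Lambda_m,0)$ is feasible in \eqref{eq:J}.
Hence,
\begin{equation}\label{eq:simple}
2m\tau b_1+\tfrac23(m\tau)^3b_2\le J_i(m)\le 2m\tau\sigma_{i1}^2+\tfrac23(m\tau)^3\sigma_{i2}^2 .
\end{equation}
In addition, every feasible $Y$ has $Y[1]=(1,0)$, so $J_i(m)\ge E_1(Y)=\tau\sigma_{i1}^2+\tau^3\sigma_{i2}^2/3$.
For $m=1$, this is one half of the free-running value.

\subsection{Resistance Formula}
For $t\ge1$, let $\Xi_t$ be the set of pairs $\xi=(1,F)$ such that $F_{jl}=0$ whenever $d_{ij}>t-2$.
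Define
\begin{equation}\label{eq:rho}
\mathcal W_t(\xi):=t^2|\xi|_0^2+|\xi|_1^2+t^{-2}|\xi|_2^2,\qquad
\rho_i(t):=\min_{\xi\in\Xi_t}\mathcal W_t(\xi),\qquad
P_i(m):=\sum_{t=1}^m\rho_i(t).
\end{equation}
These quantities have an electrical meaning.
Connect each MAC $j$ to the ground through the resistance $\tau\sigma_{j1}^2+t^2\tau^3\sigma_{j2}^2$, and represent each measurement $(j,l)$ with $d_{ij}\le t-2$ by the resistance $R/t^2$.
If a unit current enters at $i$, then $F$ gives the link currents, $g$ gives the ground currents, and $\mathcal W_t$ is the dissipated power.
By Thomson's principle, $\rho_i(t)$ is the effective resistance between MAC $i$ and the ground.

The sets $\Xi_t$ increase with $t$, and $\mathcal W_t(\xi)/t^2$ is nonincreasing in $t$.
It follows that
\begin{equation}\label{eq:mono}
\rho_i(t)/t^2\quad\text{and}\quad P_i(m)/m^3\quad\text{are nonincreasing}.
\end{equation}
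For the second assertion, note that $P_i(m)/\sum_{t\le m}t^2$ is a running weighted average of a nonincreasing sequence, and that $m^{-3}\sum_{t\le m}t^2$ decreases.

We next join the optimal currents of different scales into one kernel.
Since the graph is connected, we can fix $\xi^\infty=(1,F^\infty)$ with $e_i+V^\T F^\infty=q_\infty$.

\begin{lemma}\label{lm:base}
There is an admissible kernel $X$ with profile $t_+$ such that $X[t]=t\xi^\infty$ for all large $t$ and
\begin{equation}\label{eq:base}
\|\nabla_m^2X\|^2\lesssim P_i(m),\qquad\forall m\ge1 .
\end{equation}
Moreover, for each $m$ there is an admissible kernel $Y^0$ with profile $\Lambda_m$ that vanishes for $t\ge4m$ and satisfies $\|Y^0\|^2\lesssim P_i(m)$.
\end{lemma}

\begin{proof}
Fix a smooth function $\chi$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
Put
\[
\psi_0[t]:=t_+\bigl(1-\chi(t/2)\bigr),\qquad \psi_n[t]:=t\bigl(\chi(2^{-n}t)-\chi(2^{-n-1}t)\bigr)\quad(n\ge1).
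\]
Then $\sum_n\psi_n=t_+$, and $\psi_n$ vanishes outside $[2^n,2^{n+2})$.
For $0\le a\le4$, the sequence $\nabla^a\psi_n$ is supported in $[2^n,2^{n+3}]$, and the mean value theorem gives
\begin{equation}\label{eq:psi}
\sum_t|\nabla^a\psi_n[t]|^2\lesssim2^{n(3-2a)}.
\end{equation}
Each $t$ belongs to at most four of these supports.

We have $\rho(t)\ge t^2\tau^3b_2$, while $\mathcal W_t(\xi^\infty)/t^2\to\tau^3b_2$ and $\xi^\infty\in\Xi_t$ for $t\ge\bar d+2$.
Hence, we can choose $\xi_n\in\Xi_{2^n}$ such that
\[
\omega_n:=\mathcal W_{2^n}(\xi_n)\le2\rho(2^n)\quad\text{for all }n,\qquad \xi_n=\xi^\infty\quad\text{for all large }n.
\]
Set $X:=\sum_n\psi_n\xi_n$.
This kernel is admissible, has profile $t_+$, and eventually equals $t\xi^\infty$.

Given $m$, define $\nu$ by $2^\nu\le m<2^{\nu+1}$.
Write $X=X'+X''$, where $X'$ contains the terms with $n\le\nu$.
By \eqref{eq:equiv}, \eqref{eq:psi}, and the bounded overlap,
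\[
\|X'\|^2\lesssim\sum_{n\le\nu}2^n\omega_n,\qquad \|\nabla^2X''\|^2\lesssim\sum_{n>\nu}2^{-3n}\omega_n .
\]
By \eqref{eq:mono},
\begin{equation}\label{eq:tail}
\omega_n\le2\cdot4^{n-\nu}\rho(2^\nu)\qquad(n>\nu).
\end{equation}
Since $\|\nabla_m^2X\|\le4\|X'\|+m^2\|\nabla^2X''\|$, we obtain
\[
\|\nabla_m^2X\|^2\lesssim\sum_{n\le\nu}2^n\rho(2^n)+m^42^{-3\nu}\rho(2^\nu)\lesssim\sum_{n\le\nu}2^n\rho(2^n)\le8P(m).
\]
The last step uses $\rho(t)\ge\rho(2^n)/4$ for $2^{n-1}<t\le2^n$.

For the second claim, replace $\xi_n$ by $\xi_\nu$ for all $n>\nu$, and call the resulting kernel $X^0$.
It is admissible, and \eqref{eq:tail} still holds because $\mathcal W_t(\xi_\nu)/t^2$ is nonincreasing.
The same estimate therefore applies to $Y^0:=\nabla_m^2X^0$.
Finally, $X^0[t]=t\xi_\nu$ for $t\ge2m$, so $Y^0[t]=0$ for $t\ge4m$.
\end{proof}

\begin{theorem}\label{th:res}
There is an absolute constant $K_0$ such that, for every connected network and all positive noise variances,
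\[
\tfrac14P_i(m)\le J_i(m)\le K_0P_i(m),\qquad\forall i\in\mathcal N,\quad\forall m\ge1 .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lm:base}.
For the lower bound, let $Y$ be feasible in \eqref{eq:J}.
For $1\le t\le m$, we have $Y[t]/t\in\Xi_t$, so that
\[
\rho(t)\le|Y[t]|_0^2+t^{-2}|Y[t]|_1^2+t^{-4}|Y[t]|_2^2 .
\]
From $Y[t]=\sum_{s=1}^t\nabla Y[s]=\sum_{s=1}^t(t-s+1)\nabla^2Y[s]$, we get
\[
t^{-a}|Y[t]|_a\le\frac1t\sum_{s=1}^t|\nabla^aY[s]|_a,\qquad a=1,2 .
\]
Hardy's inequality \cite[Theorem~326]{hardy} states that $\sum_{t\ge1}(t^{-1}\sum_{s=1}^tf_s)^2\le4\sum_{t\ge1}f_t^2$ for nonnegative $f_t$.
Applying it for $a=1,2$ and using \eqref{eq:equiv} gives $P(m)\le4\|Y\|^2$.
\end{proof}

\textbf{Illustrative Example}:
When white frequency noise dominates, a simple kernel has a small loss.
Let $q^{(t)}$ be the weights proportional to $\sigma_{j1}^{-2}$ on the ball $\{j:d_{ij}\le t-1\}$, and put
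\[
\delta_t:=\Bigl(\sum_{j:\,d_{ij}\le t-1}\sigma_{j1}^{-2}\Bigr)^{-1}.
\]
For any feasible $Y$ in \eqref{eq:J}, the vector $\nabla g[t]$ is supported on this ball, and its entries sum to $\pm1$ for $1\le t\le2m$.
Thus, $J_i(m)\ge\tau\sum_{t\le2m}\delta_t$.

Routing along shortest paths gives an admissible kernel $Z$ with $\nabla g[t]=q^{(t)}$ for $t\ge1$.
Since $q^{(s)\T}\Sigma_1q^{(t)}=\delta_{\max\{s,t\}}$, the quantity $\tau^{-1}|\nabla\nabla_m^2Z[t]|_1^2$ equals $\delta_t$ for $t\le m$, equals $4\delta_{t-m}-3\delta_t$ for $m<t\le2m$, and equals $\delta_{t-2m}-\delta_t$ for $t>2m$.
These terms sum to at most $6\sum_{t\le2m}\delta_t$.
Hence, for each $m$, this one strategy is within a factor $6$ of the least AVAR in the limit $R,\Sigma_2\to0$.

\section{Supervisor-Free Floating Control}\label{sec:control}
\subsection{Correction at One Design Time}
The kernel $X$ of Lemma~\ref{lm:base} is within a constant factor of the limit at all averaging times.
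In this section, we remove almost all of this loss at a chosen step $m_0$, while limiting the effect at the other steps.
Let $\mathcal U$ be the space of finite admissible kernels with zero profile.
Adding an element of $\mathcal U$ to $X$ changes the clock reading only by a process that is eventually stationary.

\begin{lemma}\label{lm:corr}
For all integers $m_0\ge1$ and $L\ge2$, there is $\Delta\in\mathcal U$ such that
\begin{equation}\label{eq:c1}
\|\nabla_{m_0}^2(X+\Delta)\|^2-J_i(m_0)\lesssim P_i(m_0)/L
\end{equation}
and, for every $m\ge1$,
\begin{equation}\label{eq:c2}
\|\nabla_m^2\Delta\|^2\lesssim L^3\min\{\lambda,\,L^6\lambda^{-1/3}\}\,P_i(m),\qquad\lambda:=\frac{P_i(m_0)}{P_i(m)}.
\end{equation}
\end{lemma}

\begin{proof}
Put $P_0:=P(m_0)$, $z_0:=z^{m_0}$, and $W:=\nabla_{m_0}^2X$.
The closure $\bar{\mathcal U}$ of $\mathcal U$ in $\mathcal H$ is invariant under $z$.
Let $U$ be the orthogonal projection of $-W$ onto $\bar{\mathcal U}$, and put $Y:=W+U$.
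The feasible set in \eqref{eq:J} is $W+\mathcal U$, so
\[
Y\perp\bar{\mathcal U},\qquad\|Y\|^2=J(m_0),\qquad\|U\|^2\le\|W\|^2\lesssim P_0 .
\]

\emph{Step 1: Filtering the optimal residual.}
Take $Y^0$ from Lemma~\ref{lm:base} with $m=m_0$.
Then $U^0:=Y-Y^0$ belongs to $\bar{\mathcal U}$, and $\|U^0\|\le\|Y^0\|$ by orthogonality.
For $a\ge5$, the kernel $Y^0$ is orthogonal to $z_0^aY^0$ and to $z_0^a\bar{\mathcal U}$, because their terms $E_t$ have disjoint supports.
Consequently,
\[
\langle U^0,z_0^aU^0\rangle=\langle Y,z_0^aU^0\rangle-\langle Y^0,z_0^aU^0\rangle=0\qquad(a\ge5).
\]
The Gram matrices of $\{z_0^aY^0\}_a$ and $\{z_0^aU^0\}_a$ thus have at most nine nonzero diagonals, with entries bounded by $\|Y^0\|^2$.
For every polynomial $f$, it follows that
\begin{equation}\label{eq:band}
\|f(z_0)Y\|^2\le36\|f\|_2^2\|Y^0\|^2\lesssim\|f\|_2^2P_0 .
\end{equation}

\emph{Step 2: Definition of the correction.}
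Define the polynomials
\[
M_L(z):=\frac{\beta_L(z)^2}{L^2},\qquad G_L(z):=\Bigl(\frac{1-M_L(z)}{1-z}\Bigr)^2 .
\]
The coefficients of $M_L$ form a probability distribution on $\{0,\dots,2L-2\}$ with maximum $1/L$ and mean $L-1$.
Those of $(1-M_L)/(1-z)$ are its tail probabilities, which lie in $[0,1]$ and sum to $L-1$.
With Young's convolution inequality, this gives
\begin{equation}\label{eq:coef}
\|M_L\|_2^2\le1/L,\qquad\|G_L\|_2^2\le L^3 .
\end{equation}
Let $n$ be the least positive integer with $P(n)\ge L^{-4}P_0$, and set
\[
\Delta:=M_n(z)\,G_L(z_0)\,U\in\bar{\mathcal U}.
\]

\emph{Step 3: Proof of \eqref{eq:c1}.}
We have $\nabla_{m_0}^2(X+\Delta)=W+(1-M_L(z_0))^2M_n(z)U=Y-U'$, where
\[
U':=\bigl(2-M_L(z_0)\bigr)M_L(z_0)U+\bigl(1-M_L(z_0)\bigr)^2\bigl(1-M_n(z)\bigr)U\in\bar{\mathcal U}.
\]
The left side of \eqref{eq:c1} is therefore $\|U'\|^2$, and
\begin{equation}\label{eq:Uprime}
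\|U'\|\le3\|M_L(z_0)U\|+4\|(1-M_n(z))U\| .
\end{equation}
For the first term, use $M_L(z_0)U=M_L(z_0)Y-L^{-2}\nabla_{Lm_0}^2X$.
By \eqref{eq:band}, \eqref{eq:coef}, \eqref{eq:base}, and \eqref{eq:mono},
\[
\|M_L(z_0)U\|^2\lesssim P_0/L+L^{-4}P(Lm_0)\lesssim P_0/L .
\]
The second term vanishes if $n=1$.
Otherwise, $(1-M_n(z))U$ is a convex combination of $0$ and the vectors $\nabla_jU$ with $1\le j\le2n-2$.
Since $z$ is unitary and $\nabla_jU\perp Y$,
\[
\|\nabla_jU\|^2=2\langle U,\nabla_jU\rangle=-2\langle W,\nabla_jU\rangle\le2\|\nabla_jW\|\,\|U\| .
\]
Unitarity also gives $\|\nabla_jW\|^2\le\|W\|\,\|\nabla_j^2W\|\le4\|W\|\,\|\nabla_j^2X\|$.
Thus, $\|\nabla_jU\|^2\lesssim P_0^{3/4}P(j)^{1/4}$.
By \eqref{eq:mono} and the choice of $n$, we have $P(j)\le8P(n-1)<8L^{-4}P_0$, so $\|\nabla_jU\|^2\lesssim P_0/L$.
Substitution in \eqref{eq:Uprime} proves \eqref{eq:c1}.

\emph{Step 4: Proof of \eqref{eq:c2}.}
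The kernel $G_L(z_0)W=(1-M_L(z_0))^2X$ is a convex combination of $0$ and kernels $\nabla_a\nabla_bX$ with $1\le a,b\le2Lm_0$.
The adjoint of $\beta_a$ is $\beta_a^*=z^{1-a}\beta_a$, so
\[
\|\nabla_a\nabla_bX\|^2=\langle\beta_a^*\beta_a\nabla^2X,\,\beta_b^*\beta_b\nabla^2X\rangle\le\|\nabla_a^2X\|\,\|\nabla_b^2X\|\lesssim P(2Lm_0)\lesssim L^3P_0 .
\]
Together with \eqref{eq:band}, \eqref{eq:coef}, and $U=Y-W$, this gives $\|G_L(z_0)U\|^2\lesssim L^3P_0$.
The operator $\nabla_m^2M_n(z)=n^{-2}\beta_m^2\nabla_n^2$ has norm at most $4\min\{1,(m/n)^2\}$.
Hence,
\[
\|\nabla_m^2\Delta\|^2\lesssim L^3\lambda P(m)\min\{1,(m/n)^4\}.
\]
By \eqref{eq:mono} and the monotonicity of $P$, we have $\min\{1,(m/n)^3\}\le P(m)/P(n)\le L^4/\lambda$.
The last minimum in the display is thus at most $\min\{1,L^6\lambda^{-4/3}\}$, which proves \eqref{eq:c2}.

Finally, replace $\Delta$ by an element of $\mathcal U$ at distance at most $\eta$ from it.
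Every norm in \eqref{eq:c1} and \eqref{eq:c2} changes by at most $4\eta$.
The right side of \eqref{eq:c2} is positive and nondecreasing in $m$.
For sufficiently small $\eta$, both bounds therefore remain valid after their constants are doubled.
\end{proof}

\subsection{Near-Optimal Floating at Many Averaging Times}
The bound \eqref{eq:c2} is small relative to $P_i(m)$ both for small and for large $\lambda$.
Corrections for well-separated design times can therefore be added together.
This leads to the main result, which meets \textbf{Requirements I and II}.

\begin{theorem}\label{th:main}
For every $\eps\in(0,1]$, there is a number $K_\eps$, depending only on $\eps$ and polynomially bounded in $1/\eps$, with the following property.
Consider the system \eqref{eq:model} on any connected network with any positive noise variances.
For each MAC $i$, let $\mathcal D_i$ be a finite set of positive integers such that
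\begin{equation}\label{eq:sep}
J_i(m')\ge K_\eps J_i(m)\qquad\text{for all }m<m'\text{ in }\mathcal D_i .
\end{equation}
Then there is a linear finite-memory distributed strategy under which, for every initial state and every $i\in\mathcal N$,
\begin{enumerate}[label=(\alph*)]
\item $\{x_i[k]-r[k]\}\in\mathds G$ after finitely many samples, where $r$ is the state of $\Phi(q_\infty)$;
\item $\sigma_{{\sf A},i}^2(m\tau)\le(1+\eps)\,\sigma_{*,i}^2(m\tau)$ for every $m\in\mathcal D_i$;
\item $\sigma_{{\sf A},i}^2(m\tau)/\sigma_{*,i}^2(m\tau)\to1$ as $m\to\infty$;
\item $\sigma_{{\sf A},i}^2(m\tau)\le K_\eps\,\sigma_{*,i}^2(m\tau)$ for every $m\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L\ge2$ be an integer to be chosen, and require that $K_\eps\ge4K_0L^{33}$.
Write $\mathcal D_i=\{m_1<m_2<\cdots\}$.
By \eqref{eq:sep} and Theorem~\ref{th:res}, we have $P(m_{a+1})\ge L^{33}P(m_a)$.
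Let $\Delta_a$ be the correction of Lemma~\ref{lm:corr} for $m_a$ and $L$, and let MAC $i$ use the kernel
\[
Z:=X+\sum\nolimits_a\Delta_a .
\]
It is admissible with profile $t_+$, and both $\nabla^2Z$ and $Z-t_+\xi^\infty$ are finite.

We first prove (b) and (d).
For a given $m$, put $\lambda_a:=P(m_a)/P(m)$ and $\mu_a:=\min\{\lambda_a,1/\lambda_a\}^{1/6}$.
By \eqref{eq:c2},
\[
\|\nabla_m^2\Delta_a\|\lesssim L^{9/2}\mu_a\sqrt{P(m)} .
\]
The numbers $\lambda_a$ grow by a factor of at least $L^{33}$ at each step, so $\sum_a\mu_a\le4$.
With \eqref{eq:base} and $P\le4J$, this gives
\begin{equation}\label{eq:all}
\|\nabla_m^2Z\|^2\lesssim L^9J(m),\qquad\forall m\ge1 .
\end{equation}
If $m=m_b$, then $\lambda_b=1$ and $\sum_{a\ne b}\mu_a\le4L^{-11/2}$.
Thus, $\sum_{a\ne b}\|\nabla_m^2\Delta_a\|\lesssim\sqrt{J(m)}/L$.
Combining this with \eqref{eq:c1} yields
\[
\|\nabla_{m_b}^2Z\|^2-J(m_b)\lesssim J(m_b)/L .
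\]
In view of \eqref{eq:avarZ}, claim (b) follows if $L$ is a sufficiently large absolute multiple of $1/\eps$.
Claim (d) follows from \eqref{eq:all} if $K_\eps$ is a sufficiently large absolute multiple of $L^{33}$.

For (a), the output of the kernel $t_+\xi^\infty$ is $q_\infty^\T p[k]+F^{\infty\T}w[k]$, and $q_\infty^\T p[k]$ is the phase $r_1[k]$ of $\Phi(q_\infty)$.
Since $Z-t_+\xi^\infty$ is finite, $h_i[k]-r_1[k]$ is a fixed finite moving average of the noise for all large $k$.
By \eqref{eq:model},
\[
\tau x_{i2}[k+1]=\nabla h_i[k+1]-v_i^{\rm p}[k]+\tau v_i^{\rm f}[k],
\]
and the same identity holds for $r$ with the averaged noise.
Hence, the frequency error is also such a moving average.

For (c), the triangle inequality gives $\|\nabla_m^2Z\|\le\|\Lambda_m\xi^\infty\|+4\|Z-t_+\xi^\infty\|$, where
\[
\|\Lambda_m\xi^\infty\|^2=\tfrac23(m\tau)^3b_2+2m\tau\,q_\infty^\T\Sigma_1q_\infty+6R|F^\infty|^2 .
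\]
On the other hand, $\|\nabla_m^2Z\|^2\ge J(m)\ge\frac23(m\tau)^3b_2$ by \eqref{eq:simple}.
The ratio therefore tends to one.
\end{proof}

\textbf{Remark }
The GTS can be any $\Phi(q)$, including those in Theorems~1 and~3 of \cite{chen}.
Choose $F^\infty$ with $e_i+V^\T F^\infty=q$, and put $\kappa:=q^\T\Sigma_2q/b_2$.
The only change in Lemma~\ref{lm:base} is that $\omega_n\le2\kappa\rho(2^n)$.
Claims (a), (b), and (d) then hold with $K_\eps$ depending also on $\kappa$, and the limit in (c) becomes $\kappa$.

The two problems posed in \cite{chen} are the minimization of the AVAR of $h_i$ at $\tau$ and at $T$.
They correspond to $\mathcal D_i=\{1,\ell\}$.
We may assume that $K_\eps\ge3/\eps$.

\begin{corollary}\label{cor:two}
Let $q_{\min}$ be the smallest entry of $q_0$ and $q_\infty$, and suppose that $\ell=T/\tau\ge K_\eps/q_{\min}$.
Then Theorem~\ref{th:main} applies with $\mathcal D_i=\{1,\ell\}$ for all $i$.
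At both $\tau$ and $T$, the resulting AVAR of each MAC is at most $1+2\eps$ times its AVAR under any supervised strategy with period $T$.
\end{corollary}

\begin{proof}
We have $b_1\ge q_{\min}\sigma_{i1}^2$ and $b_2\ge q_{\min}\sigma_{i2}^2$.
Thus, \eqref{eq:simple} gives $J(\ell)\ge\ell q_{\min}J(1)$, which implies \eqref{eq:sep}.
Since $q_{\min}\le1/N$, we also have $\bar d/\ell\le1/K_\eps\le\eps/3$.
The claim follows from Theorem~\ref{th:limit} and $(1+\eps)/(1-\eps/3)\le1+2\eps$.
\end{proof}

\subsection{Price of Short-Term Optimality}
The factor in Theorem~\ref{th:main}(d) must grow as $\eps\to0$.
For the design time $\tau$, we determine its exact order.

\begin{theorem}\label{th:price}
If $\mathcal D_i=\{1\}$, then Theorem~\ref{th:main}(d) holds for MAC $i$ with $K_1\eps^{-3}$ in place of $K_\eps$, where $K_1$ is an absolute constant.
Conversely, let $0<\eps\le1/24$ and $m:=\lfloor1/(12\eps)\rfloor$.
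There is a network of two MACs with positive noise variances on which every distributed or supervised strategy satisfies
\[
\sigma_{{\sf A},1}^2(\tau)\le(1+\eps)\,\sigma_{*,1}^2(\tau)\quad\Longrightarrow\quad
\sigma_{{\sf A},1}^2(m\tau)\ge\frac{m^3}{7}\,\sigma_{*,1}^2(m\tau).
\]
\end{theorem}

\begin{proof}
For $m_0=1$, we always have $\lambda\le1$ in \eqref{eq:c2}.
Hence, \eqref{eq:all} holds with $L^3$ in place of $L^9$, which proves the first claim.

For the converse, take $i=1$ and an integer $n>4/\eps$.
Put $f[t]:=(1-(t-1)/n)_+$ for $t\ge1$, and $f[t]:=0$ otherwise.
For $m'\in\{1,m\}$, consider the kernel with profile $\Lambda_{m'}$, $F_{12}=\Lambda_{m'}-f$, and $F_{21}=0$.
It is finite and admissible, and $g_1=f$.
Its squared norm tends to $(1+1/n)\tau\sigma_{11}^2$ as $\sigma_{12},\sigma_{21},\sigma_{22},R\to0$.
Let $Q\ge\tau\sigma_{11}^2$ denote the variance of $v_1^{\rm p}[k]$.
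We can thus fix positive variances for which
\[
J(1)\le(1+\eps/2)Q,\qquad J(m)\le(1+\eps/2)Q .
\]

Under any strategy, \eqref{eq:model} gives $\nabla^2h_1[k]=v_1^{\rm p}[k-1]+\eta[k]$, where $\eta[k]$ is independent of $v_1^{\rm p}[k-1]$.
Let $[\![a]\!]^2$ denote the upper limit of the time average of $\mathbb E[a[k]^2]$, so that $[\![\cdot]\!]$ is a shift-invariant seminorm.
The hypothesis gives
\[
Q+[\![\eta]\!]^2\le(1+\eps)(1+\eps/2)Q,\qquad\text{and hence}\qquad[\![\eta]\!]^2\le2\eps Q .
\]
Now $\nabla_m^2h_1=\beta_m^2\nabla^2h_1$.
The coefficients of $\beta_m^2$ are nonnegative, their sum is $m^2$, and the sum of their squares is $m(2m^2+1)/3$.
Since $v_1^{\rm p}$ is white and $2\eps m\le1/6$,
\[
[\![\nabla_m^2h_1]\!]\ge\sqrt{\tfrac23m^3Q}-m^2\sqrt{2\eps Q}\ge\sqrt{\tfrac16m^3Q}.
\]
Squaring and dividing by $J(m)\le\frac76Q$ proves the claim.
\end{proof}

\subsection{Comparison with the Hierarchical Architecture}
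\textbf{Illustrative Example}:
Consider a ring of $N$ identical MACs with intensities $\sigma_1^2$ and $\sigma_2^2$, where $N\ge8$ is even.
The short- and long-term weights coincide.
The innovation gain of the floating estimate in \cite{chen} is then zero, so the broadcast does not respond to the noise.
The lower level applies
\begin{equation}\label{eq:cons}
u_i[k]=\gamma\begin{bmatrix}\alpha/\tau&1\end{bmatrix}\sum_{j:\,d_{ij}=1}\frac{\hat\zeta_{ij}[k]-\hat\zeta_{ji}[k]}2,
\end{equation}
where $\hat\zeta_{ij}[k]$ is the steady-state Kalman prediction of $x_j[k]-x_i[k]$ from $y_i$ up to time $k-1$ and the known inputs.
The largest Laplacian eigenvalue is $4$, so the gain condition of \cite[Theorem~1]{chen} reads
\begin{equation}\label{eq:gain}
\gamma>0,\qquad\alpha>0,\qquad\gamma(2+\alpha)<1 .
\end{equation}

\begin{proposition}\label{pr:ring}
Fix $N$, $\tau$, and $\sigma_1$, and let $R>0$ and $\sigma_2>0$ be sufficiently small.
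For all gains satisfying \eqref{eq:gain} and all $i$, the architecture of \cite{chen} has
\[
\sigma_{{\sf A},i}^2(N\tau)\gtrsim\frac{\sqrt N}{\log N}\,\sigma_{*,i}^2(N\tau).
\]
\end{proposition}

\begin{proof}
For $t\le N$, spread the unit current evenly over the MACs $i,\dots,i+t-1$.
For small $R$ and $\sigma_2$, this gives
$\rho(t)\le(\tau\sigma_1^2+t^2\tau^3\sigma_2^2+R)/t\le3\tau\sigma_1^2/t$.
By Theorem~\ref{th:res}, $J(N)\lesssim\tau\sigma_1^2\log N$.

Let $S_{ij}[t]$ be the closed-loop response of $h_i[t]$ to a unit impulse in $v_j^{\rm p}[0]$.
The white frequency noise of the last $N$ samples enters $\nabla_N^2h_i[k]$ only through $h_i[k]$.
By independence,
\[
\mathbb E\bigl[(\nabla_N^2h_i[k])^2\bigr]\ge\tau\sigma_1^2\,\mathcal S,\qquad\mathcal S:=\sum_{t=1}^N\sum_jS_{ij}[t]^2 .
\]
It remains to show that $\mathcal S\gtrsim\sqrt N$.

Partition the Kalman gain into its phase and frequency blocks $H_1$ and $H_2$.
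The innovation covariance $\Omega$ satisfies $\Omega\succeq\tau\sigma_1^2I$.
The frequency block of the Riccati equation states that $H_2\Omega H_2^\T$ is the frequency block of the process noise covariance, and the gain formula gives $H_1=I-R\Omega^{-1}+\tau H_2$.
Thus, $(H_1,H_2)\to(I,0)$ as $R,\sigma_2\to0$.
The sum $\mathcal S$ is a polynomial in $\gamma$, $\gamma\alpha$, and the entries of $H_1$ and $H_2$, and \eqref{eq:gain} bounds $\gamma$ and $\gamma\alpha$.
By uniform continuity, it suffices to treat $(H_1,H_2)=(I,0)$.

In that case, the response has $u[1]=0$, and the predictions are exact from time $2$ on.
For a Laplacian eigenvalue $\lambda$, put $\mu:=\gamma\lambda$ and $\nu:=\alpha\mu$, so that $2\mu+\nu\le\lambda$.
The modal response $a_\lambda$ satisfies
\[
a_\lambda[1]=a_\lambda[2]=1,\qquad\nabla a_\lambda[t+1]=(1-\mu)\nabla a_\lambda[t]-\nu a_\lambda[t]\quad(t\ge2).
\]
By the symmetry of the ring, $\mathcal S=N^{-1}\sum_\lambda\sum_{t=1}^Na_\lambda[t]^2$.
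At least $\sqrt N/(2\pi)$ of the eigenvalues $4\sin^2(\pi j/N)$ satisfy $\lambda\le1/N$.
We show that each of them has $\sum_{t=1}^Na_\lambda[t]^2\ge N/32$.

If $\nu\le16/N^2$, induction gives $-\nu(t-2)\le\nabla a_\lambda[t]\le0$ and $1\ge a_\lambda[t]\ge1-\nu t^2/2\ge1/2$ for $2\le t\le N/4$.
The sum is then at least $\lfloor N/4\rfloor/4\ge N/32$.

If $\nu>16/N^2$, the characteristic roots are $\varrho e^{\pm{\rm i}\omega}$, where $\varrho^2=1-\mu$ and
\[
\varrho^2\sin^2\omega=\nu-(\mu+\nu)^2/4>4/N^2 .
\]
Hence, $a_\lambda[t]=a_0\varrho^{t-1}\cos(\omega t+\phi)$ with $|a_0|\ge1$.
We have $\varrho^{2N}\ge1-N\mu\ge1/2$ and
\[
\sum_{t=1}^N\cos^2(\omega t+\phi)\ge\frac N2-\frac1{2|\sin\omega|}\ge\frac N4 .
\]
The sum is then at least $N/8$.
Combining the two cases gives $\mathcal S\ge\sqrt N/(64\pi)$.
\end{proof}

On the same rings, the strategy of Theorem~\ref{th:main} stays within a factor that does not depend on $N$.
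Its advantage over the architecture of \cite{chen} at the averaging time $N\tau$ is therefore unbounded as the network grows.

\section{Conclusion}\label{sec:conc}
For a fixed connected network with known Gaussian noise, we have identified the least AVAR of each steered MAC and evaluated it by effective resistances up to absolute constants.
A single distributed strategy synchronizes the MACs and nearly attains this limit at any finite set of sufficiently separated averaging times.
It also stays within a network-independent factor at all other averaging times.
A supervisor whose period is long compared with the network diameter adds almost nothing.

The separation constant from our proof is very large.
In particular, Corollary~\ref{cor:two} does not cover the value $\ell=2000$ used in \cite{chen}, and reducing this constant is an open problem.
Other open problems are to obtain the same guarantees with messages of bounded size and to treat networks whose links change over time.

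\end{document}
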